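# A Short Proof of the Derivative-Free Convergence Rate in Stochastic Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who faces learning agents can approach a Stackelberg equilibrium from one loss evaluation per epoch. The main result of Frankel, Kulkarni, Drusvyatskiy, Oh, and Ratliff is a last-iterate bound under which $\mathcal O(d^2/\varepsilon^2)$ epochs give mean squared error $\varepsilon$. Their proof, like its predecessors, locates the solution of a smoothed problem on a shrunken domain by sensitivity analysis. We replace that analysis with one convexity inequality, obtained by subtracting from the loss its tangent plane at the optimum. The proof covers deterministic and stochastic agents, keeps the original step-sizes and leading constants, and uses no second derivatives of the loss. It also makes the residual error linear, rather than quadratic, in the condition number. The printed theorem needs corrections in three places, and we give a counterexample for each.

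## 1 Introduction

A platform that sets prices or incentives rarely knows the objectives of its users, and those users need time to adapt. A natural strategy is to deploy a randomly perturbed action, wait while the users learn, and then update from the observed loss. Frankel et al. (2024) analyze this strategy for agents who play a strongly monotone game. They identify the resulting guarantee as their main result (Theorem 4, stated formally as Theorem 6).

Their proof rests on five preparatory lemmas. Three compare the problem with a smoothed problem on a smaller domain, by way of two auxiliary minimizers. The other two follow the agents' error along the decision-maker's trajectory. We show that neither auxiliary minimizer is needed, and that the agents can be analyzed without reference to the decision-maker's update rule.

### 1.1 Contributions

- ***One inequality in place of sensitivity analysis.*** We compare the iterates with the explicit point $(1-\delta)u^*$, where $u^*$ is the optimal action and $\delta$ is the query radius. A four-line estimate (Lemma 1) handles smoothing and shrinking together. It supplies both the base case and the step of the induction that proves the theorem.
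- ***A sharper bound.*** Theorem 1 drops the Lipschitz Hessian assumption and the associated restriction on $\delta$. Its residual is linear in the condition number.
- ***A corrected statement.*** The printed theorem omits a square, misidentifies a smoothness constant, and allows epochs that are too short. Section 3.2 describes the repairs. The counterexamples in Appendix B play no part in the proof.

### 1.2 Related Work

**Derivative-Free Methods on Shrunken Domains.** The one-point estimator goes back to Nemirovski and Yudin (1983) and Flaxman et al. (2005). Scaled comparison points are standard in regret analysis (Flaxman et al., 2005; Agarwal et al., 2010), where the scaling is charged an error of order $\delta$. The simplest earlier route to the present last-iterate bound that we know is the single-player case of Drusvyatskiy et al. (2022). They introduce the two auxiliary minimizers, and they already note that a single player needs no Hessian assumption. Ray et al. (2022) carry that argument to dynamic environments. Lemma 1 is our replacement for it.

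**Stochastic Gradient Analysis.** The ingredients of our proof are classical. A function minus its tangent plane is a Bregman divergence, and Lemma 1 can be viewed as an averaged use of the three-point identity (Chen and Teboulle, 1993). The $\mathcal O(\delta^2)$ effect of smoothing on function values is exploited by Saha and Tewari (2011) and Akhavan et al. (2020). The $1/t$ induction, started from a bound on the gradient, follows Rakhlin et al. (2012). Our treatment of stochastic agents is the usual step-halving argument; see Drusvyatskiy and Xiao (2023).

**Stackelberg Games with Learning Agents.** Zrnic et al. (2021) and Maheshwari et al. (2023) also study derivative-free leaders. The latter bound the effect of the followers' error through loss values, with a factor $d/\delta$. Lemma 3 uses the same idea and saves a factor $\sqrt d$. A proceedings version of the source paper has appeared (Frankel et al., 2025). Our numbering and corrections refer only to the manuscript of August 24, 2024; we have not checked them against the later text.

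## 2 Preliminaries

We write $\mathbb B$ and $\mathbb S$ for the unit ball and unit sphere of $\mathbb R^d$. The decision-maker's action set $\mathcal U$ is closed and convex, with $0\in\mathcal U\subseteq B\mathbb B$. Fix $\delta\in(0,1)$ and an initial action $u_0\in\mathcal U$.

The hypotheses must hold wherever the method can query. Let $\mathcal V\supseteq\mathcal U$ be a compact convex set containing $u+\delta\mathbb B$ for every $u\in\{u_0\}\cup(1-\delta)\mathcal U$, and let $D$ be its diameter. If $\mathbb B\subseteq\mathcal U$ and $u_0\in(1-\delta)\mathcal U$, one can take $\mathcal V=\mathcal U$.

### 2.1 The Agents' Game

An action $u$ induces a convex game in which agent $i$ minimizes $f_i^u(x)$ over $x_i$ in a closed convex set $\mathcal X_i$. Set $\mathcal X=\prod_i\mathcal X_i\subseteq\mathbb R^m$ and $\omega_u=(\nabla_1f_1^u,\dots,\nabla_nf_n^u)$.

**Assumption 1.** For every $u\in\mathcal V$, the map $\omega_u$ is continuous and $\mu$-strongly monotone. The unique Nash equilibrium $x^*(u)$ is $L_{\mathsf{eq}}$-Lipschitz in $u$.

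### 2.2 The Decision-Maker's Problem

The decision-maker observes the agents' play with additive noise $\xi\sim\mathcal D_o$ of mean zero and finite variance. Observations lie in a set $\mathcal Z\subseteq\mathbb R^m$. The expected loss and the Stackelberg action are
$$\mathcal L(u)=\mathbb E_\xi\,\ell(u,x^*(u)+\xi),\qquad u^*=\operatorname*{argmin}_{u\in\mathcal U}\mathcal L(u).$$

**Assumption 2.** There are positive constants $\ell_*,\bar\alpha,L,L_{\mathsf z}$ such that:

a. $|\ell|\le\ell_*$ on $\mathcal V\times\mathcal Z$;

b. on $\mathcal V$, the function $\mathcal L$ is $\bar\alpha$-strongly convex and $\nabla\mathcal L$ is $L$-Lipschitz;

c. $|\mathbb E_\xi\,\ell(u,x+\xi)-\mathcal L(u)|\le L_{\mathsf z}\|x-x^*(u)\|$ for all $u\in\mathcal V$ and $x\in\mathcal X$.

We write $\kappa=L/\bar\alpha\ge1$.

These conditions follow from those of Frankel et al. Their Lipschitz Hessian is bounded on compact sets, which gives $L$. They also assume that $\nabla\ell$ is $L_\ell$-Lipschitz, so $\Gamma=\sup_{u\in\mathcal V}\mathbb E\|\nabla_z\ell(u,x^*(u)+\xi)\|$ is finite. With $r=\|x-x^*(u)\|$, the left side of (c) is then at most
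$$\min\{2\ell_*,\ \Gamma r+L_\ell r^2/2\}\le\big(\Gamma+\sqrt{L_\ell\ell_*}\big)r.$$

### 2.3 Algorithmic Agents

We consider the same two kinds of agents as Frankel et al. Suppose an action $u$ is held fixed.

**Deterministic agents** are *$\rho$-contracting*, for $\rho\in[0,1)$, if each update satisfies $\|x^+-x^*(u)\|\le\rho\|x-x^*(u)\|$.

**Stochastic agents** update by $x^+=\operatorname{proj}_{\mathcal X}(x-\gamma\widehat\omega)$. Given the past, $\widehat\omega$ has mean $\omega_u(x)$ and variance at most $\sigma_{\mathsf a}^2$. As in the proof of Lemma 5 of Frankel et al., $L_{\mathsf a}$ denotes a Lipschitz constant of $\omega_u$.

*Stage-wise gradient play with tolerance $\epsilon$ and radius $\bar R$* takes $T_k$ such steps of size $\gamma_k=2^{-k}\mu/(2L_{\mathsf a}^2)$, for $k=0,\dots,K$. Here
$$T_0=\Big\lceil\Big(1+\frac1{\mu\gamma_0}\Big)\log\frac{2\bar R^2}{\epsilon}\Big\rceil,\qquad T_k=\Big\lceil\Big(1+\frac1{\mu\gamma_k}\Big)\log4\Big\rceil\quad(k\ge1),$$
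and $K=\max\{0,\lceil1+\log_2(\sigma_{\mathsf a}^2/(L_{\mathsf a}^2\epsilon))\rceil\}$.

### 2.4 Understanding the Challenge at the Boundary

The iterates are confined to $(1-\delta)\mathcal U$, so the obvious comparison point is $p=(1-\delta)u^*$. When $u^*$ is on the boundary, however, $\mathcal L(p)-\mathcal L(u^*)$ can have order $\delta$. The theorem requires an error of order $\delta^2$.

> **Challenge:** *Can we compare with $p$ and pay only a second-order price?*

The first-order price comes entirely from the tangent plane of $\mathcal L$ at $u^*$. By optimality, $u^*$ minimizes this affine function over $\mathcal U$. By scaling, $p$ minimizes it over $(1-\delta)\mathcal U$. The affine part therefore has a favorable sign in every comparison with $p$ and can be discarded. What remains is of order $\delta^2$ on the whole ball $p+\delta\mathbb B$.

## 3 Convergence to the Stackelberg Equilibrium

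### 3.1 Strategic Decision-Maker

In epoch $t=0,1,\dots$, the decision-maker draws $v_t$ uniformly from $\mathbb S$ and deploys $\tilde u_t=u_t+\delta v_t$. The agents make $\tau_t\ge1$ updates, moving from $x_t$ to $x_{t+1}$. The noise $\xi_t\sim\mathcal D_o$ is then drawn, and the decision-maker sets
$$g_t=\frac d\delta\,\ell(\tilde u_t,x_{t+1}+\xi_t)\,v_t,\qquad u_{t+1}=\operatorname*{proj}_{(1-\delta)\mathcal U}(u_t-\eta_tg_t),\qquad\eta_t=\frac4{\bar\alpha(t+1)}.\tag{DFM}$$
Each of $v_t$ and $\xi_t$ is independent of everything preceding it.

**Theorem 1.** Let Assumptions 1 and 2 hold. Fix $R\ge\|x_0-x^*(u_0)\|$ and any $c\ge16\ell_*^2d^2$, and set
$$\epsilon_t=\frac{c}{16\,d\,L_{\mathsf z}^2\,(t+1)}.$$
Suppose that one of the following holds.

- **Case 1:** The agents are deterministic and $\rho$-contracting, and $\rho^{\tau_t}R_t\le\sqrt{\epsilon_t}$, where $R_t=\rho^tR+L_{\mathsf{eq}}D/(1-\rho)$.
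- **Case 2:** In epoch $t$, the agents run stage-wise gradient play with tolerance $\epsilon_t$ and radius $\bar R=\max\{R,\sqrt{\epsilon_0}\}+L_{\mathsf{eq}}D$.

Then, for all $t\ge1$,
$$\mathbb E\|u_t-u^*\|^2\le\frac{c}{\bar\alpha^2\delta^2(t+1)}+2\delta^2\big((2+\kappa)\|u^*\|^2+\kappa\big).\tag{1}$$

Appendix A contains the complete proof. Balancing the two terms gives the epoch complexity.

**Corollary 1.** In the setting of Theorem 1, let $Q\ge(2+\kappa)B^2+\kappa$, $\varepsilon\in(0,4Q)$, and $\delta=\sqrt{\varepsilon/(4Q)}$. For all $t\ge8cQ/(\bar\alpha^2\varepsilon^2)$,
$$\mathbb E\|u_t-u^*\|^2\le\varepsilon,\qquad\mathbb E\|x_{t+1}-x^*(u^*)\|^2\le2\epsilon_t+2L_{\mathsf{eq}}^2(\varepsilon+\delta^2).$$

The choice $Q=((1+\kappa)B+\kappa)^2$ recovers the query radius and the $\mathcal O(d^2/\varepsilon^2)$ epoch count in Corollary 4 of Frankel et al. In Case 1, the total number of agent updates need only exceed the epoch count by a logarithmic factor. In Case 2, $\tau_t$ grows linearly in $t$, as it does in their theorem, so the total is quadratic in the epoch count.

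### 3.2 Comparison with the Original Statement

Frankel et al. take $c=32\ell_*^2d^2$ in Case 1 and $c=16(\ell_*^2d^2+1)$ in Case 2. Theorem 1 allows both. Since $2+\kappa\le(1+\kappa)^2$ and $\kappa\le\kappa^2$, inequality (1) implies their estimate
$$\mathbb E\|u_t-u^*\|^2\le\frac{\max\{2\bar\alpha^2\delta^2\|u_0-u^*\|^2,\,c\}}{\bar\alpha^2\delta^2(t+1)}+2\delta^2\big((1+\kappa)\|u^*\|+\kappa\big)^2,\tag{2}$$
which is trivial at $t=0$. We have corrected three items, each of which makes the printed statement false.

1. **The residual.** The last square in (2) is missing from their statement, although it appears when they apply the theorem to prove their Corollary 4. See Example 1.

2. **The constant $L$.** They use $L_\ell(1+L_{\mathsf{eq}})$ as a Lipschitz constant of $\nabla\mathcal L$. This ignores the curvature of $x^*(\cdot)$, so we use an actual Lipschitz constant. See Example 2.

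3. **The epoch lengths.** Their Lemma 12 overlooks that the estimator can amplify the agents' error by $1/\delta$. In Case 1, their inequality (25) leads to the rule
$$\rho^{-\tau_t}\ge\sqrt{t+1}\left(\frac{\delta L_\ell\,\rho^{t-1}\|x_0-x^*(u_0)\|}{\ell_*d}+\frac{4L_\ell L_{\mathsf{eq}}}{\bar\alpha(1-\rho)}\right).\tag{3}$$
In Case 2, they use the tolerance $\delta^{-a}/(t+1)$, with $a=1$ in the formal statement and $a=2$ in the proof. Example 3 shows that (2) can fail under each of these rules.

Our Case 1 rule has the same form as (3), namely $\rho^{-\tau_t}\gtrsim\sqrt{t+1}$; Remark 1 compares the constants. In Case 2, the factor $\delta^{-a}$ has to be removed, since Example 3 excludes every $a\in(0,2]$. We also use $\bar R$ inside the logarithm defining $T_0$, because $R$ controls only the start of the first epoch.

## 4 Discussion

The proof uses the agents only through the bias bound (6) below. The bias bounds on which Frankel et al. rely imply (6) for their values of $c$. On any instance where those bounds are valid, our argument therefore gives (1) with their epoch lengths unchanged.

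Lemma 1 does use the fact that the decision-maker minimizes a single function. It does not replace the perturbation analysis of Drusvyatskiy et al. (2022) when several players use derivative-free updates in a general monotone game.

## References

A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.

A. Akhavan, M. Pontil, and A. B. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*, 2020. arXiv:2006.07862.

G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3), 1993.

D. Drusvyatskiy, M. Fazel, and L. J. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. *IEEE CDC*, 2022. arXiv:2111.09456.

D. Drusvyatskiy and L. Xiao. Stochastic optimization with decision-dependent distributions. *Mathematics of Operations Research*, 48(2), 2023.

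A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

E. Frankel, K. Kulkarni, D. Drusvyatskiy, S. Oh, and L. J. Ratliff. Convergence rates in stochastic Stackelberg games with smooth algorithmic agents. Manuscript, August 24, 2024.

E. Frankel, K. Kulkarni, D. Drusvyatskiy, S. Oh, and L. J. Ratliff. Finite-time convergence rates in stochastic Stackelberg games with smooth algorithmic agents. *ICML*, PMLR 267:17575–17656, 2025.

C. Maheshwari, J. Cheng, S. S. Sastry, L. J. Ratliff, and E. Mazumdar. Follower agnostic methods for Stackelberg games. arXiv:2302.01421, 2023.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

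M. Ray, D. Drusvyatskiy, M. Fazel, and L. J. Ratliff. Decision-dependent risk minimization in geometrically decaying dynamic environments. arXiv:2204.08281, 2022.

A. Saha and A. Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. *AISTATS*, 2011.

T. Zrnic, E. Mazumdar, S. S. Sastry, and M. I. Jordan. Who leads and who follows in strategic classification? *NeurIPS*, 2021. arXiv:2106.12529.

## A Proofs for the Strategic Decision-Maker

Let $\mathbb E_t$ denote expectation given everything before $v_t$ is drawn. Set
$$p=(1-\delta)u^*,\qquad H=\delta^2\big((1+\kappa)\|u^*\|^2+\kappa\big),\qquad M=\frac{\sqrt c}{4\delta}.$$
Let $v$ and $w$ be uniform on $\mathbb S$ and $\mathbb B$, respectively. For $u\in(1-\delta)\mathcal U$, define
$$G(u):=\frac d\delta\,\mathbb E[\mathcal L(u+\delta v)\,v]=\mathbb E\,\nabla\mathcal L(u+\delta w).$$
The equality is the divergence theorem on the ball $u+\delta\mathbb B$, whose ratio of surface area to volume is $d/\delta$. Since $M\ge\ell_*d/\delta$, we have $\|G(u)\|\le M$ and $\|g_t\|\le M$.

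### A.1 Technical Lemmas

**Lemma 1** (Comparison with the scaled optimum)**.** For all $u\in(1-\delta)\mathcal U$ and $g\in\mathbb R^d$,
$$\langle g,u-p\rangle\ge\frac{\bar\alpha}2\big(\|u-p\|^2-H\big)-\frac1{\bar\alpha}\|g-G(u)\|^2.\tag{4}$$

*Proof.* The function $\Phi(y)=\mathcal L(y)-\mathcal L(u^*)-\langle\nabla\mathcal L(u^*),y-u^*\rangle$ is $\bar\alpha$-strongly convex on $\mathcal V$ and satisfies
$$\tfrac{\bar\alpha}2\|y-u^*\|^2\le\Phi(y)\le\tfrac L2\|y-u^*\|^2.\tag{5}$$
Since $u-p=(1-\delta)(u'-u^*)$ for some $u'\in\mathcal U$, optimality of $u^*$ gives $\langle\nabla\mathcal L(u^*),u-p\rangle\ge0$. Hence
$$\begin{aligned}
\langle G(u),u-p\rangle&\ge\mathbb E\langle\nabla\Phi(u+\delta w),u-p\rangle\\
&\ge\tfrac{\bar\alpha}2\|u-p\|^2+\mathbb E\,\Phi(u+\delta w)-\mathbb E\,\Phi(p+\delta w)\\
&\ge\tfrac{\bar\alpha}2\|u-p\|^2+\tfrac{\bar\alpha}2\|u-u^*\|^2-\tfrac L2\delta^2(\|u^*\|^2+1)\\
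&\ge\tfrac{3\bar\alpha}4\|u-p\|^2-\tfrac{\bar\alpha}2H.
\end{aligned}$$
The second line is strong convexity. The third uses (5), $\mathbb Ew=0$, and $\|w\|\le1$. The fourth uses $\|u-u^*\|^2\ge\frac12\|u-p\|^2-\delta^2\|u^*\|^2$. To obtain (4), add Young's inequality
$$\langle g-G(u),u-p\rangle\ge-\tfrac{\bar\alpha}4\|u-p\|^2-\tfrac1{\bar\alpha}\|g-G(u)\|^2.\qquad\square$$

**Lemma 2** (Agent accuracy)**.** In both cases, $\mathbb E\|x_{t+1}-x^*(\tilde u_t)\|^2\le\epsilon_t$ for all $t\ge0$.

*Proof.* Any change of action within $\mathcal V$ moves the equilibrium by at most $L_{\mathsf{eq}}D$. In particular, epoch $0$ starts within $R+L_{\mathsf{eq}}D$ of its equilibrium. We argue by induction on $t$.

*Case 1.* If epoch $t$ starts within $R_t$ of its equilibrium, it ends within $\rho^{\tau_t}R_t\le\sqrt{\epsilon_t}$. The next epoch then starts within $\rho R_t+L_{\mathsf{eq}}D=R_{t+1}$.

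*Case 2.* Suppose epoch $t$ starts with mean squared error at most $\bar R^2$. Its equilibrium is a fixed point of $x\mapsto\operatorname{proj}_{\mathcal X}(x-\gamma\omega_{\tilde u_t}(x))$, and projection is nonexpansive. So a step of size $\gamma\le\mu/L_{\mathsf a}^2$ turns a mean squared error $E$ into at most
$$(1-2\gamma\mu+\gamma^2L_{\mathsf a}^2)E+\gamma^2\sigma_{\mathsf a}^2\le(1-\gamma\mu)E+\gamma^2\sigma_{\mathsf a}^2.$$
Put $\nu=\sigma_{\mathsf a}^2/L_{\mathsf a}^2$. Summing the geometric series, stage $k$ turns $E$ into at most $e^{-\mu\gamma_kT_k}E+2^{-k-1}\nu$. The first term is at most $\epsilon_t/2$ for $k=0$, and at most $E/4$ for $k\ge1$.

By induction on $k$, the error after stage $k$ is at most $\epsilon_t/2+2^{-k}\nu$. At $k=K$ this is at most $\epsilon_t$. By Minkowski's inequality, the next epoch starts with root mean squared error at most $\sqrt{\epsilon_t}+L_{\mathsf{eq}}D\le\bar R$. $\square$

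**Lemma 3** (Bias)**.** For all $t\ge1$,
$$\mathbb E\|\mathbb E_tg_t-G(u_t)\|^2\le\frac{M^2}{t+1}.\tag{6}$$

*Proof.* Let $\Delta=\mathbb E_\xi\,\ell(\tilde u_t,x_{t+1}+\xi)-\mathcal L(\tilde u_t)$, so that $\mathbb E_tg_t-G(u_t)=\frac d\delta\mathbb E_t[\Delta v_t]$. Every unit vector $e$ satisfies $\mathbb E_t\langle v_t,e\rangle^2=1/d$, so Cauchy–Schwarz gives $\|\mathbb E_t[\Delta v_t]\|^2\le\mathbb E_t[\Delta^2]/d$. By Assumption 2.c and Lemma 2, the left side of (6) is at most $dL_{\mathsf z}^2\epsilon_t/\delta^2=M^2/(t+1)$. $\square$

### A.2 Proof of Theorem 1

Put $a_t=\mathbb E\|u_t-p\|^2-H$ and $S=M^2/\bar\alpha^2$. We claim that
$$a_t\le\frac{8S}{t+1}\qquad\text{for all }t\ge1.\tag{7}$$
Lemma 1 with $g=0$ gives $a_t\le2S$, which proves (7) for $t\le3$.

Now assume (7) for some $t\ge3$, and write $N=t+1\ge4$. Use nonexpansiveness of the projection, then Lemma 1 with $g=\mathbb E_tg_t$ together with (6):
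$$\begin{aligned}
a_{t+1}&\le a_t-2\eta_t\,\mathbb E\langle\mathbb E_tg_t,u_t-p\rangle+\eta_t^2M^2\\
&\le(1-\bar\alpha\eta_t)a_t+\frac{2\eta_tM^2}{\bar\alpha N}+\eta_t^2M^2\\
&=\Big(1-\frac4N\Big)a_t+\frac{24S}{N^2}\ \le\ \frac{8S(N-1)}{N^2}\ \le\ \frac{8S}{N+1}.
\end{aligned}$$
This proves (7). Finally,
$$\mathbb E\|u_t-u^*\|^2\le2(a_t+H)+2\delta^2\|u^*\|^2,$$
and (1) follows because $16S=c/(\bar\alpha^2\delta^2)$. $\square$

*Proof of Corollary 1.* Each term of (1) is at most $\varepsilon/2$. For the second bound, apply Lemma 2 and $\mathbb E\|\tilde u_t-u^*\|^2=\mathbb E\|u_t-u^*\|^2+\delta^2$ to
$$\|x_{t+1}-x^*(u^*)\|^2\le2\|x_{t+1}-x^*(\tilde u_t)\|^2+2L_{\mathsf{eq}}^2\|\tilde u_t-u^*\|^2.\qquad\square$$

## B Necessity of the Corrections

Each example has one agent, $\xi=0$, $u_0=0$, $\mathcal V=\mathcal U$, and a quadratic $\mathcal L$. Each satisfies Assumptions 1, 3, and 5 of Frankel et al. (2024).

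**Example 1** (The missing square)**.** Let $\mathcal U=[-5,5]$ and $\ell(u,z)=\frac12(u-5)^2$, and give the agent the loss $\frac12x^2$. Then $\bar\alpha=L=1$ and $u^*=5$. Every iterate satisfies $|u_t-u^*|^2\ge25\delta^2$, whereas the bound without the square tends to $22\delta^2$.

**Example 2** (The constant $L$)**.** Let $\mathcal U=[-1,1]^2$ and $\delta\le1/20$. For a large constant $A$, set
$$\phi(y)=-2y_1+\tfrac12\big(y_2-20(1-y_1)\big)^2,\qquad\ell(y,z)=\tfrac12\|y\|^2+A^2\sin(z/A).$$
The agent minimizes $\frac12(x-A\arcsin(\phi(y)/A^2))^2$ over $\mathbb R$ and best-responds exactly. Then $\mathcal L(y)=\frac12\|y\|^2+\phi(y)$ and $L_\ell=1$, while $L_{\mathsf{eq}}\le1/4$ for large $A$. Any $\bar\alpha\in[1/2,1]$ is a valid strong convexity constant.

The first-order conditions give $u^*=(1,0)$. They also show that $q=(1-\delta,10\delta)$ minimizes $\mathcal L$ over $(1-\delta)\mathcal U$. Since $\mathcal L$ is quadratic, $G=\nabla\mathcal L$, and so $\langle G(u),u-q\rangle\ge\|u-q\|^2$ on that set.

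Thus (4), and with it (7), holds with $(q,0)$ in place of $(p,H)$. It follows that $\mathbb E\|u_t-u^*\|^2\to101\delta^2$. With $L=L_\ell(1+L_{\mathsf{eq}})$, however, the limit of the right side of (2) is at most $72\delta^2$.

**Example 3** (The epoch lengths)**.** Let $\mathcal U=[-1,1]$, and give the agent the loss $\frac12\|x\|^2$, so that $x^*\equiv0$. Let $\ell(u,z)=\frac12u^2+\chi(z_1)$, where $\chi$ is a fixed smooth, compactly supported function equal to the identity on $[-1,1]$. Then $\mathcal L(u)=\frac12u^2$, $u^*=0$, and $\bar\alpha=1$.

Fix $a\in(0,2]$, let $\delta\to0$ through reciprocals of integers, and set
$$T=\delta^{-4},\qquad\theta=\delta^{1-a/4},\qquad s(y)=\operatorname{proj}_{[0,1]}\Big(\frac12+\frac y{4\theta}\Big).$$
Note that $\theta/\delta\to\infty$. Implied constants below do not depend on $\delta$ or $t$. We construct agents that obey the printed epoch rules and satisfy, for $T\le t\le2T$,
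$$\mathbb E_t\big[\chi((x_{t+1})_1)\mid v_t\big]=m_t\,s(\tilde u_t)+\mathcal O(\delta^2),\qquad m_t\gtrsim\theta^2,\tag{8}$$
with $m_t$ deterministic.

*Deterministic agent.* Take $a=1$, $\mathcal X=\mathbb R^2$, $\|x_0\|=\theta^2$, and $\rho=1-1/T$. Under action $y$, use the $\rho$-contracting update
$$x^+=\rho\|x\|\big(s(y),\sqrt{1-s(y)^2}\big).$$
For $t\le2T$, the right side of (3) is $\mathcal O(\delta^{1/2})$, so $\tau_t=1$ is permitted. Then (8) holds with $m_t=\rho^{t+1}\theta^2$.

*Stochastic agent.* Take $\mathcal X=[0,1]$, $x_0=0$, and $\mu=L_{\mathsf a}=\sigma_{\mathsf a}=1$. Under action $y$, let $\widehat\omega=x-s(y)\zeta$, with independent uniform signs $\zeta$. Run stage-wise gradient play with radius $1$ and tolerance $\epsilon=\delta^{-a}/(t+1)$. For $T\le t\le2T$, we have $\epsilon\asymp\theta^4\le\delta^2$.

The update is $x^+=\max\{0,(1-\gamma)x+\gamma s(y)\zeta\}$. By homogeneity, an epoch started at $0$ ends at $s(y)Z_t$, where $Z_t$ depends only on that epoch's signs. Any other starting point changes the endpoint by at most $e^{-\gamma_0T_0}\le\epsilon/2$.

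Dropping the maximum in the last stage gives $Z_t\ge\max\{0,W\}$, where $W=\gamma_K\sum_{j<T_K}(1-\gamma_K)^j\zeta_j$ and the signs are indexed backwards. This sum is symmetric, with $\mathbb EW^2\asymp\gamma_K\asymp\epsilon$ and $\mathbb EW^4\le3(\mathbb EW^2)^2$. Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2/3)^{1/2}$. Hence (8) holds with $m_t=\mathbb EZ_t\gtrsim\theta^2$.

*Failure of (2).* If (2) held, then $\mathbb Eu_t^2=\mathcal O(\delta^2)$ for $T\le t\le2T$. In particular, $\mathbb P(|u_t|\le\theta)\ge1/2$ for small $\delta$. The function $s$ is nondecreasing, with slope $1/(4\theta)$ on $[-2\theta,2\theta]$. So (8) gives
$$\mathbb Eg_t=\mathbb Eu_t+m_t\,\mathbb E\,\frac{s(u_t+\delta)-s(u_t-\delta)}{2\delta}+\mathcal O(\delta)\ge\frac{m_t}{8\theta}-\mathcal O(\delta)\gtrsim\theta.$$
Each step has length at most $\eta_t\ell_*/\delta=\mathcal O(\delta^3)$. The projection can therefore act only when $|u_t|>1/2$, an event of probability $\mathcal O(\delta^2)$. Its expected effect is $\mathcal O(\eta_t\delta)$, and so $\mathbb Eu_t-\mathbb Eu_{t+1}\gtrsim\eta_t\theta$.

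Since $\sum_{t=T}^{2T-1}\eta_t\ge2$, we obtain $\mathbb Eu_T-\mathbb Eu_{2T}\gtrsim\theta$. This contradicts $|\mathbb Eu_T|+|\mathbb Eu_{2T}|=\mathcal O(\delta)$.

**Remark 1** (When only the first epoch must change)**.** In Case 1, suppose that $\mathcal Z=\mathbb R^m$, $\nabla\ell$ is $L_\ell$-Lipschitz, $\bar\alpha\le L_\ell$, and $L_{\mathsf{eq}}>0$. Take $c=32\ell_*^2d^2$.

A central difference gives $\|\nabla_z\ell\|\le\ell_*/h+L_\ell h/2$ for every $h>0$, so we may take $L_{\mathsf z}=\sqrt{2L_\ell\ell_*}$. Strong convexity at the midpoint of a diameter gives $D^2\le16\ell_*/\bar\alpha$. Hence $D/\sqrt{\epsilon_t}\le4(L_\ell/\bar\alpha)\sqrt{t+1}$, and (3) implies
$$\rho^{\tau_t}\,\frac{L_{\mathsf{eq}}D}{1-\rho}\le\sqrt{\epsilon_t}.$$
Now lengthen epoch $0$ so that it ends within $\rho L_{\mathsf{eq}}D/(1-\rho)$ of equilibrium. As in Lemma 2, every later epoch starts within $L_{\mathsf{eq}}D/(1-\rho)$. Thus (1) holds with the original rule (3) in every epoch but the first.
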